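# Cloud-based MPC with a Malicious Server in One Round Trip per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private outsourcing of Model Predictive Control (MPC) for a linear system with a public model and box constraints on the input. The client-server protocol of Alexandru, Morari and Pappas uses Paillier encryption, tolerates a semi-honest server, and needs one round trip per solver iteration. Under the same assumption, decisional composite residuosity, and after a one-time setup by the client, we obtain one round trip per control step and security against a malicious server. Apart from encoding her input, the client's work per step is proportional to the number of scalar projections in the solver, however dense its matrices are. For a $d\times d$ Hessian $H$ with condition number $\kappa$, we also lower this number from $d\sqrt\kappa$ to $\sum_i\sqrt{H_{ii}/\lambda_{\min}(H)}$, up to logarithms, with a mean-square error guarantee for each fixed bounded state. All costs are asymptotic and hide a fixed polynomial in the security parameter.

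## I. Introduction

A small device that runs MPC must solve a quadratic program at every sampling instant. A cloud server can take over this task, but the device then risks exposing its measurements and receiving a corrupted control input.

Alexandru, Morari and Pappas [1] addressed the first risk with Paillier's additively homomorphic encryption [2]. Their server performs the linear part of the Fast Gradient Method (FGM) on ciphertexts, and their client decrypts, projects and re-encrypts each iterate. Theorem 1 of [1] shows that a semi-honest server learns nothing. The client avoids all matrix products, but $K$ iterations require $K$ round trips between measurement and actuation, and she cannot detect a wrong answer. Their Theorem 2 moves the interaction to a second, non-colluding server.

### A. Contributions

Let $n$ and $m$ be the state and input dimensions, $N$ the horizon, and $d=Nm$. The notation $O_\lambda(\cdot)$ hides a fixed polynomial in the security parameter $\lambda$, which is at least the word length. Our only cryptographic assumption is decisional composite residuosity (DCR), as in [1, Theorem 1].

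Our main result, Theorem 1, applies to any solver made of public linear maps and $G$ scalar gates. After a reusable setup by the client, each control step takes one round trip, and a malicious server can only cause a rejection. The client's work is $O_\lambda(G)$, of which only $O_\lambda(n+m)$ depends on her private data. For the cold-started FGM, this reproduces the output of [1] exactly, with the same order of total work.

Sequential depth then costs no communication, so we can project one coordinate at a time. Theorems 3 and 4 reduce the client's work to $O_\lambda(n+\Lambda L)$, where $\Lambda=\sum_i\lceil\sqrt{H_{ii}/\lambda_{\min}(H)}\rceil$ and $L$ is logarithmic. Accuracy holds in mean square for each fixed bounded state. We always have $\Lambda\le2d\sqrt\kappa$, and for integrators the gain is of order $\sqrt N$.

### B. Related work

The protocols of [3], [4] still interact at every iteration. Interaction can be avoided by taking one gradient step per sample [5], or by garbling a learned approximation of the control law for two servers [6]. Recent schemes use polynomial penalties [7] or sampling with polynomial surrogates [8], both of which multiply ciphertexts. Verification of encrypted dynamic controllers is treated in [9].

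Two general methods give one round trip. Fully homomorphic encryption [10] does so with less client work than ours, but it is not known to follow from DCR. Garbled circuits [11] also make the answer verifiable [12], but the client must process every matrix product at every step. Arithmetic garbling [13]–[15] can remove the communication for linear gates, yet the garbler still applies these gates to her keys. Delegated matrix-vector multiplication [16], [17] saves that work, at one round trip per product. To our knowledge, no earlier single-server protocol for this problem obtains both savings from DCR.

We build on known components. The encryption is that of the inner-product scheme in [18], with a proof in the style of [19]. Reusing one evaluation on secret keys resembles the amortized verification of [20]. The residue encoding follows [13], and identity (7) is the key extension of [14]. The dyadic splitting is familiar from on-line multiplication [21]. The closest recent cryptographic result is [22], which obtains computationally succinct authentication from DCR for data that the evaluator sees. Our solver is a form of Point-SAGA [23] with square-root sampling [24], and we do not claim its exact-arithmetic rate as new.

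## II. Problem setup

For the plant $x(t+1)=Ax(t)+Bu(t)$ with quadratic costs and constraints $-l_u\preceq u\preceq h_u$, where $l_u,h_u\succeq0$, eliminating the states gives

$$U^*(x)=\arg\min_{U\in\mathcal U}\ \tfrac12U^\top HU+U^\top F^\top x. \tag{1}$$

Here $H\succ0$, and $\mathcal U\subset\mathbb R^d$ is the product of $N$ copies of the input box. The applied input $u^*(x)$ consists of the first $m$ entries. As in [1], $H$ and $F$ are public, while $x$, $l_u$, $h_u$ and the result are private.

### A. Solvers without privacy requirements

**Definition 1.** A *program* with word length $l$ has $G$ gates with values $z_1,\dots,z_G\in\{0,\dots,2^l-1\}$. The first $\nu$ values form the private input $\chi$. For $j>\nu$,

$$z_j=\phi_j\Big(\sum_{i<j}M_{ji}z_i\bmod 2^l\Big), \tag{2}$$

where the $M_{ji}\in\{0,\dots,2^l-1\}$ are public and $\phi_j$ is a public Boolean circuit of size $O(l^2)$. The output $f(\chi)$ consists of $m$ designated values. We write $Z$ for the number of nonzero $M_{ji}$.

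For MPC, $\chi=(x,l_u,h_u)$ and $\nu=n+2m$. Fixed-point numbers are stored as scaled integers in two's complement.

One gate can truncate a linear form $a$ and project it onto a private interval $[-a',a'']$. Indeed, suppose that the scaled integers satisfy $|a|<2^{l_0-1}$ and $0\le a',a''<2^{l_0}$. Take $l=3l_0$ and give the gate the linear form $a+2^{l_0}a'+2^{2l_0}a''$. It recovers all three numbers by adding $2^{l_0-1}$ and reading the digits in base $2^{l_0}$.

Each FGM iterate in [1, Protocol 1] is the truncated projection of a public linear function of $x$ and the two previous iterates. Hence $K$ iterations from a cold start form a program with

$$G=n+2m+Kd,\qquad Z=O(Kd(n+d)). \tag{3}$$

### B. Privacy and integrity objectives

Programs have size polynomial in $\lambda$, with $l\le\lambda$, $G\le2^\lambda$ and $\lambda\ge8$. Adversaries run in non-uniform polynomial time.

**Definition 2.** In the *real experiment*, the client runs the setup and the adversary receives the public parameters. Then, for polynomially many steps, the adversary chooses $\chi$, receives the client's message, returns any reply, and learns the client's output, which may be the rejection symbol $\bot$.

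In the *ideal experiment*, the parameters and messages come from a simulator that sees neither inputs nor outputs. It reads each reply and accepts or rejects. Accordingly, the adversary learns $f(\chi)$ or $\bot$.

A protocol is *secure against a malicious server* if some polynomial-time simulator makes the two experiments computationally indistinguishable.

This implies the privacy with respect to the server required in [1, Definition 3]. It also excludes accepted wrong answers and leakage through rejections. No protocol can force a server to answer.

## III. Cryptographic tools

Intervals in Sections III and IV contain integers only, and $\leftarrow$ denotes uniform sampling. We often use *statistical blinding*: if $0\le a\le X$ and $w\leftarrow[0,2^\lambda X)$, then $w+a$ and $w$ are within statistical distance $2^{-\lambda}$.

*Encryption.* Let $\mathsf N$ be a Paillier modulus, so that $\gcd(\mathsf N,\varphi(\mathsf N))=1$. DCR states that a random $\mathsf N$-th power in $\mathbb Z_{\mathsf N^2}^*$ is indistinguishable from a random element. Since $(1+\mathsf N)^a\equiv1+a\mathsf N \pmod{\mathsf N^2}$, anyone can read $a\bmod\mathsf N$ from this power.

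For a key vector with entries $s_i\leftarrow[0,2^\lambda\mathsf N^2)$ and a fresh random $\mathsf N$-th power $\tau$, define

$$\mathrm{Enc}_s(a)=\big(\tau,\ (\tau^{s_i}(1+\mathsf N)^{a_i})_i\big)\bmod\mathsf N^2.$$

**Lemma 1.** Under DCR, an oracle for $\mathrm{Enc}_s$ is indistinguishable from an oracle that always returns a fresh $\mathrm{Enc}_s(0)$.

*Proof.* By a hybrid argument, it suffices to change one query. In that query replace $\tau$ by $\tau(1+\mathsf N)$. Both are indistinguishable from uniform, even given $s$, so the change goes unnoticed. The entries become $\tau^{s_i}(1+\mathsf N)^{s_i+a_i}$.

Up to negligible statistical distance, $s_i\bmod\mathsf N$ and $s_i\bmod\varphi(\mathsf N)$ are uniform and independent. The factor $\tau^{s_i}$ and all other queries use only the second residue. The first is therefore a one-time pad for $a_i$. ∎

*Garbled circuits.* We use Yao's construction in the following form [11]. It needs only one-way functions, which DCR implies. From a Boolean circuit $C$ one generates in polynomial time a garbled circuit $\hat C$ and two $\lambda$-bit labels for each input bit. Given $\hat C$ and the labels selected by an input $w$, called the *active* labels, one computes $C(w)$. If $w$ is chosen independently of the garbling coins, then $\hat C$ and the active labels are jointly indistinguishable from the output of an efficient simulator $\mathrm{Sim}(C,C(w))$.

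*Selecting labels by affine functions.* Put $\Gamma=2^{4\lambda+1}$, and let $\mathcal P$ be the set of the first $4\lambda+1$ primes. These primes are below $2^\lambda$, and an integer $y\in[0,\Gamma)$ is determined by its residues modulo them.

Suppose that a string $S_{p,a}$ of public, polynomial length is given for every $p\in\mathcal P$ and $a\in[0,p)$. Encode each bit $\ell$ of $S_{p,a}$ by an independent pair

$$\alpha\leftarrow[0,p),\qquad \beta=((\ell-\alpha a)\bmod p)+pw,\quad w\leftarrow[0,2^\lambda\Gamma). \tag{4}$$

**Lemma 2.** Fix $y\in[0,\Gamma)$. The integers $\alpha y+\beta$ lie in $[0,2^{7\lambda})$ and, together with $y$, determine the strings $S_{p,\,y\bmod p}$. They can be sampled from $y$ and these strings alone, up to negligible statistical distance.

*Proof.* We have

$$\alpha y+\beta=p(w+w')+\big((\ell+\alpha(y-a))\bmod p\big),$$

where $0\le w'<\Gamma$ does not depend on $w$. This gives the size bound, and blinding lets us drop $w'$. The remainder equals $\ell$ if $y\equiv a\pmod p$, and is uniform in $[0,p)$ otherwise. ∎

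## IV. Client-server architecture

We replace each projection performed by the client in [1] with a small garbled circuit that outputs ciphertexts. The server combines these ciphertexts linearly. The difficulty is to give it the labels of the result, and no others, without interaction and without making the client apply $M$.

Under $\mathrm{Enc}_s$, the combination with coefficients $M_{ji}$ carries the pad $\tau^{\sum_iM_{ji}s_i}$. The exponent is the same at every control step. The client computes it once, and can afterwards cancel the pad in advance with one exponentiation. We arrange that this reveals only a masked value and an authentication tag, which together unlock the correct labels.

A single authentication key would both enter the garbled circuits and encrypt their labels, and the proof would be circular. We therefore split $M$ into blocks with separate keys.

*Blocks.* Halve the index set $\{1,\dots,2^{\lceil\log_2G\rceil}\}$ recursively. For each resulting interval $b$ of length at least two, let $I_b$ be its left half and let $J_b$ be its right half restricted to $\{\nu+1,\dots,G\}$. Discard $b$ if $J_b$ is empty. Then:

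- every index in $I_b$ precedes every index in $J_b$;
- each pair $i<j$ with $\nu<j\le G$ lies in $I_b\times J_b$ for exactly one $b$;
- each gate belongs to at most $\lceil\log_2G\rceil\le\lambda$ blocks.

The sum in (2) thus equals $\sum_{b:j\in J_b}Y_{b,j}$, where $Y_{b,j}=\sum_{i\in I_b}M_{ji}z_i<2^{3\lambda}$.

*Keys.* We use Paillier moduli $N_2>2^{7\lambda}$ and $N_1>N_2^4$ of polynomial bit length. The long-term key has entries $s_i\leftarrow[0,2^\lambda N_1^2)$ for $i\le G$. At each step the client draws fresh values:

- for each block, a random $N_1$-th power $\tau_b$ and a key $\Delta_b\leftarrow[0,2^\lambda N_2^2)$, with $D_b:=1+\Gamma\Delta_b$;
- for each $j\in J_b$, masks $r_{b,j}\leftarrow[0,2^{4\lambda})$ and $k_{b,j}\leftarrow[0,2^{2\lambda}N_2^2\Gamma)$;
- for each output gate, keys $g_j,g_j',g_j''\leftarrow\mathbb F_{2^\lambda}$.

The masked values and their tags are

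$$y_{b,j}=Y_{b,j}+r_{b,j}<\Gamma,\qquad \theta_{b,j}=k_{b,j}+\Delta_by_{b,j}.$$

*Gate circuits.* The circuit $C_j$ has a data input and a key input. Its data input is $z_j$ if $j\le\nu$. Otherwise it consists of the residues $y_{b,j}\bmod p$, for all $b$ with $j\in J_b$ and all $p\in\mathcal P$. Its key input contains the masks $r_{b,j}$, the pairs $(\tau_b^{s_j},D_b)$ for all $b$ with $j\in I_b$, and its output keys, if any.

For $j>\nu$, the circuit reconstructs the $y_{b,j}$ and computes $z_j=\phi_j(\sum_b(y_{b,j}-r_{b,j})\bmod2^l)$. Every $C_j$ outputs

$$c_{b,j}=\tau_b^{s_j}(1+N_1)^{D_bz_j}\bmod N_1^2\qquad\text{for all }b\text{ with }j\in I_b. \tag{5}$$

An output gate also outputs $o_j=z_j+g_j$ and $o_j'=g_j'o_j+g_j''$, with $z_j$ read as an element of $\mathbb F_{2^\lambda}$. Each $C_j$ has size $O_\lambda(1)$.

---

**Protocol 1: One-round evaluation of a program**

*Setup, run once*

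1. Client: Choose $N_1,N_2,s$ and publish $N_1,N_2$. Store $s$ and the integers $\sigma_{b,j}=\sum_{i\in I_b}M_{ji}s_i$ for all $b$ and $j\in J_b$.

*Each step: the part of the message that is independent of $\chi$*

2. Client: Draw the fresh values. Garble every $C_j$, and send $\hat C_j$ with the active labels of its key input.
3. Client: For all $b$ and $j\in J_b$, send
$$e_{b,j}=\tau_b^{-\sigma_{b,j}}(1+N_1)^{D_br_{b,j}+\Gamma k_{b,j}}\bmod N_1^2.$$
4. Client: For all $b$ and $j\in J_b$, let $S_{p,a}$ be the concatenated labels of $\hat C_j$ that encode $y_{b,j}\bmod p=a$. Encode these strings by (4). For each pair $(\alpha,\beta)$, draw a fresh random $N_2$-th power $\psi_0$ and send, modulo $N_2^2$,
$$\psi_0,\qquad\psi_1=\psi_0^{\Delta_b}(1+N_2)^\alpha,\qquad\psi_2=\psi_0^{k_{b,j}}(1+N_2)^\beta.$$

*Each step: the rest of the message, and the reply*

5. Client: Send the active labels of $z_1,\dots,z_\nu$.
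6. Server: For $j=1,\dots,G$, do the following. For each $b$ with $j\in J_b$, read $y_{b,j}$ and $\theta_{b,j}$ from
$$e_{b,j}\prod_{i\in I_b}c_{b,i}^{M_{ji}}\equiv(1+N_1)^{y_{b,j}+\Gamma\theta_{b,j}}\pmod{N_1^2}, \tag{6}$$
and read each $\alpha y_{b,j}+\beta$ from
$$\psi_1^{\,y_{b,j}}\,\psi_2\,\psi_0^{-\theta_{b,j}}\equiv(1+N_2)^{\alpha y_{b,j}+\beta}\pmod{N_2^2}. \tag{7}$$
Recover the active labels by Lemma 2. Then evaluate $\hat C_j$.
7. Server: Return the $m$ pairs $(o_j,o_j')$.
8. Client: If $o_j'=g_j'o_j+g_j''$ for every output gate, output the values $o_j-g_j$. Otherwise output $\bot$.

---

**Theorem 1.** Assume DCR. For every program, Protocol 1 outputs $f(\chi)$ when the server is honest, and is secure against a malicious server as in Definition 2. The setup takes time $O_\lambda(G+Z)$ and leaves the client with $O_\lambda(G)$ bits. In each step:

1. the client sends one message and works for time $O_\lambda(G)$, independently of $Z$;
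2. only $\nu l\lambda$ bits of the message depend on $\chi$, and they are selected from precomputed labels;
3. the server works for time $O_\lambda(G+Z)$ and returns $2m\lambda$ bits, which the client checks with $m$ field multiplications.

*Proof.* **Correctness and cost.** We use induction on $j$. If $j\in J_b$, the server already holds the ciphertexts (5) for $i\in I_b$. Their product in (6) is $\tau_b^{\sigma_{b,j}}(1+N_1)^{D_bY_{b,j}}$. Multiplying by $e_{b,j}$ leaves the exponent

$$D_by_{b,j}+\Gamma k_{b,j}=y_{b,j}+\Gamma\theta_{b,j}<2^{2\lambda+1}\Gamma^2N_2^2<N_1.$$

Since $y_{b,j}<\Gamma$, both integers are recovered exactly. In (7) the powers of $\psi_0$ cancel by the definition of $\theta_{b,j}$, and the remaining exponent is below $N_2$. Lemma 2 gives the active labels, so $\hat C_j$ yields the stated outputs.

There are at most $\lambda G$ gate-block incidences, and each costs $O_\lambda(1)$. Each nonzero $M_{ji}$ is used once in the setup and once per step by the server. Lines 2–5 and 8 do not use $M$. This proves the cost bounds.

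**Security.** We modify the real experiment one control step at a time, leaving the other steps as they currently are. Fix a step. Its input $\chi$ is chosen before its message is generated. The experiment can therefore compute all $z_j$, $y_{b,j}$, $\theta_{b,j}$ and all circuit outputs directly, without using the garbling coins.

For $j=1,\dots,G$ in order, we first simulate every block with $\min J_b=j$, and then simulate gate $j$.

*Simulating block $b$.* All gates in $I_b$ have already been simulated, so they use $\tau_b$ and $\Delta_b$ only through their outputs $c_{b,i}$. We make five changes, for all $j'\in J_b$.

(a) Compute $e_{b,j'}$ by solving (6), and each $\psi_2$ by solving (7). The message is unchanged. Now $\tau_b$ is used only through $(c_{b,i})_{i\in I_b}$, and $k_{b,j'}$ only through $\theta_{b,j'}$.

(b) Replace $(c_{b,i})_{i\in I_b}$ by the corresponding entries of a fresh $\mathrm{Enc}_s(0)$. This is indistinguishable by Lemma 1 for $N_1$. To see this, note that every other use of $s$, in any step, can be produced from the encryption oracle. A query of zero supplies the pads $\tau_{b'}^{s_i}$ of another block $b'$, and then $\tau_{b'}^{\sigma_{b',j''}}=\prod_{i\in I_{b'}}(\tau_{b'}^{s_i})^{M_{j''i}}$ for every $j''\in J_{b'}$. Line 8 does not use $s$.

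(c) Replace $\theta_{b,j'}$ by $k_{b,j'}$. This is statistical blinding, because $\Delta_by_{b,j'}<2^\lambda N_2^2\Gamma$.

(d) Now $\Delta_b$ is used only as the key of the ciphertexts $(\psi_0,\psi_1)=\mathrm{Enc}_{\Delta_b}(\alpha)$. Replace them all by encryptions of zero, using Lemma 1 for $N_2$.

(e) Now each pair $(\alpha,\beta)$ is used only through $\alpha y_{b,j'}+\beta$, and $y_{b,j'}$ is independent of the coins in (4). By Lemma 2, sample these integers from $y_{b,j'}$ and the active labels alone.

*Simulating gate $j$.* Every block with $j\in J_b$ has $\min J_b\le j$ and has been simulated. Hence the experiment uses no inactive label of $\hat C_j$. The input of $C_j$ is independent of its garbling coins. We may therefore generate $\hat C_j$ and its active labels by running $\mathrm{Sim}$ on the output of $C_j$.

After gate $G$, each mask $r_{b,j}$ is used only through $y_{b,j}$. Replace $y_{b,j}$ by $r_{b,j}$, again by blinding. The message now involves $\chi$ only through the pairs $(o_j,o_j')$. Because of $g_j$ and $g_j''$, these pairs are uniform and independent of $\chi$ and of the keys $g_j'$.

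A returned pair $(\tilde o_j,\tilde o_j')$ passes line 8 exactly when

$$\tilde o_j'-o_j'=g_j'(\tilde o_j-o_j).$$

If it differs from $(o_j,o_j')$, this has probability at most $2^{-\lambda}$. We may thus let the client output $f(\chi)$ if all pairs are returned unchanged, and $\bot$ otherwise.

Once all steps have been treated, we have an ideal experiment. The simulator draws its own $N_1,N_2,s$, generates messages as in the last hybrid with uniform pairs, and accepts exactly when these pairs are returned. We made polynomially many changes, each with negligible effect. ∎

By (3), Theorem 1 gives the exact cold-start output of [1, Protocol 1] with client work $O_\lambda(n+Kd)$, in one round trip instead of $K$.

**Remark 1.** Lines 2–4 can be computed at any time. They can also be sent before the measurement, provided that $\chi$ does not depend on them. In the loop of Section II this holds if they are sent after the previous input has been applied, since the next state is then determined.

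**Remark 2.** In the semi-honest model of [1], the client need never read $M$. She sends Paillier encryptions of $s$ under an independent modulus larger than $2^{3\lambda}N_1^2$, and the server returns encryptions of the $\sigma_{b,j}$. This costs her one initial round trip and time $O_\lambda(G)$. In the proof, first replace these encryptions by encryptions of zero. The reduction needs no decryption key, because it can compute the $\sigma_{b,j}$ itself.

## V. Two-server architecture

If a second server is available, it can act as the garbler, as in [25]. Server $S_2$ runs lines 1–4 and sends the resulting material to $S_1$. Over a private channel, it gives the client the label pairs of the input words and the output keys. The client and $S_1$ then run lines 5–8.

**Theorem 2.** Assume DCR, and that $S_2$ follows the protocol and does not collude with $S_1$. Then this protocol is secure against a malicious $S_1$ as in Definition 2, and the view of $S_2$ is independent of the client's data. Each step uses one message between the servers. The client's total work per step is $O_\lambda(\nu+m)$, and that of $S_2$ is $O_\lambda(G)$.

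*Proof.* Together, $S_2$ and the client behave toward $S_1$ exactly as the client of Protocol 1, so Theorem 1 applies and gives the costs. Server $S_2$ receives no message. ∎

By comparison, [1, Theorem 2] needs both servers to be semi-honest, and they interact at every iteration.

## VI. Fixed-point MPC with fewer projections

Divide $H$ and $F$ by $\lambda_{\min}(H)$, so that $I\preceq H\preceq\kappa I$. Assume that $\|x\|_\infty$, $\|l_u\|_\infty$ and $\|h_u\|_\infty$ are at most a public integer $\rho\ge1$. Put

$$W=H-I,\quad q=F^\top x,\quad\omega_i=\lceil\sqrt{H_{ii}}\rceil,\quad\Lambda=\sum_{i=1}^d\omega_i,\quad\gamma=\frac1\Lambda,\quad a_i=\frac{W_{ii}}{(1+\gamma)\omega_i}.$$

Let $\Pi_i$ be the projection onto the $i$-th interval of $\mathcal U$.

---

**Algorithm 1: One projection per iteration**

Start from $U=v=0$ and repeat $T$ times.

1. Draw the index $i$ with probability $\gamma\omega_i$, independently of the past.
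2. Set $\zeta=\dfrac1{1+a_i}\Big(a_iU_i-q_i-\dfrac{(W(v+\gamma U))_i}{1+\gamma}\Big)$.
3. Set $U_i^+=\Pi_i(\zeta)$ and keep the other entries of $U$.
4. Set $v^+=\big(v+\gamma U+\omega_i^{-1}(U^+-U)\big)/(1+\gamma)$.

---

### A. Difference between the optimal and fixed-point solutions

To obtain a program, draw the index sequence once and publish it. Round $x,l_u,h_u$ toward zero to multiples of $2^{-l_f}$. Each execution of lines 2–3 is one gate, which truncates $\zeta$ to $l_f$ fractional bits and projects onto the rounded interval.

The vector $v$ is kept as an exact public linear combination of earlier gate values. After every $d$-th iteration it is *refreshed*: $d$ gates truncate its entries and project them onto $[-V,V]$, where $V=3\Lambda\rho$. Thus $\zeta$, and each entry being refreshed, is a linear form in at most $n+3d$ gate values. These are the state, the entries of $U$ and $v$ at the last refresh, and the updates made since.

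When such a form is passed to a gate, its coefficients are rounded to multiples of $2^{-l_c}$, where $l_c=l_f+\lceil\log_2((n+3d)V)\rceil$. Let $\bar U_T$ be the final iterate. The program outputs its first $m$ entries, denoted $\bar u$.

**Theorem 3.** For $T\ge1$, this program has $G\le n+3m+2T$ and $Z=O(T(n+d))$. A word length $l=O\big(l_f+\log(2nd\rho\kappa(1+\|F\|_2))\big)$ excludes overflow, and $\bar U_T\in\mathcal U$ always. For each fixed real $x,l_u,h_u$ bounded by $\rho$,

$$\big(\mathbb E\|\bar U_T-U^*(x)\|_2^2\big)^{1/2}\le2\kappa^{3/4}\sqrt d\,\big(\rho\,e^{-T/(4\Lambda)}+8\Lambda\delta\big), \tag{8}$$

where $\delta=(3+\sqrt n\|F\|_2)2^{-l_f}$ and the expectation is over the index sequence.

*Proof.* **Size and range.** There are $n+2m$ input gates, $T$ updates, at most $T$ refresh gates and $m$ output gates. Each has $O(n+d)$ nonzero coefficients. The rounded box lies in $\mathcal U$, which gives feasibility.

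Line 4 preserves $\|v\|_\infty\le V$, since $V+\gamma\rho+2\rho\le(1+\gamma)V$. A refresh preserves it too. Hence all gate values are bounded by $V$, and

$$|\zeta|\le\rho+\sqrt n\|F\|_2\rho+\kappa\sqrt d\,V.$$

Rounding the coefficients changes a form by at most $2^{-l_f}$. The forms have $l_c+l_f$ fractional bits and $\Lambda\le2d\sqrt\kappa$, so the stated word length suffices.

**One exact iteration.** Write $\tilde U=U-U^*$, $\tilde v=v-U^*$ and $\|y\|_W^2=y^\top Wy$. Define

$$\Phi=(1+\gamma)^2\|\tilde v\|_W^2+\sum_iw_i\tilde U_i^2,\qquad w_i=\frac2{\omega_i}+\frac{W_{ii}}{\omega_i^2}.$$

Since $0\le W_{ii}\le\omega_i^2-1$ and $\omega_i\le2\sqrt\kappa$, we have $\kappa^{-1/2}\le w_i\le2$. So $\sqrt\Phi$ is a seminorm of $(\tilde U,\tilde v)$ with

$$\kappa^{-1/4}\|\tilde U\|_2\le\sqrt\Phi\le2\sqrt\kappa\max\{\|\tilde U\|_2,\|\tilde v\|_2\}. \tag{9}$$

Lines 2 and 4 give

$$-q_i-(Wv^+)_i=U_i^++(1+a_i)(\zeta-U_i^+).$$

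The number $\zeta-U_i^+$ lies in the normal cone of the interval at $U_i^+$. Hence $U_i^+=\Pi_i(-q_i-(Wv^+)_i)$. The optimality condition for (1) reads $U_i^*=\Pi_i(-q_i-(WU^*)_i)$. Firm nonexpansiveness of $\Pi_i$ yields

$$(\tilde U_i^+)^2\le-\tilde U_i^+(W\tilde v^+)_i. \tag{10}$$

With $\mathbf e_i$ the $i$-th unit vector, line 4 can be written as

$$(1+\gamma)\tilde v^+-\omega_i^{-1}\tilde U_i^+\mathbf e_i=\tilde v+\gamma\tilde U-\omega_i^{-1}\tilde U_i\mathbf e_i.$$

By (10), the squared $W$-seminorm of the left side is at least $(1+\gamma)^2\|\tilde v^+\|_W^2+w_i(\tilde U_i^+)^2$. On the right, $\omega_i^{-1}\tilde U_i\mathbf e_i$ has mean $\gamma\tilde U$. The expected squared seminorm of that side is therefore at most $\|\tilde v\|_W^2+\sum_i\gamma W_{ii}\tilde U_i^2/\omega_i$. Adding the entries that are not updated gives

$$\mathbb E\,\Phi^+\le\|\tilde v\|_W^2+\sum_i\Big(\frac{\gamma W_{ii}}{\omega_i}+(1-\gamma\omega_i)w_i\Big)\tilde U_i^2=\|\tilde v\|_W^2+\sum_i(w_i-2\gamma)\tilde U_i^2.$$

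Using $w_i\le2$ and $\gamma\le1$, we conclude that, from any pair $(U,v)$,

$$\mathbb E\,\Phi^+\le\Phi/(1+\gamma)\le(1-\gamma/4)^2\,\Phi. \tag{11}$$

**Quantization and round-off.** Compare a fixed-point iteration with the exact iteration from the same pair and index. Coefficient rounding, truncation and rounding of the box each change $U_i^+$ by at most $2^{-l_f}$. Rounding $x$ changes it by at most $\sqrt n\|F\|_22^{-l_f}$. So $U^+$ and $v^+$ each change by at most $\delta$ in norm.

A refresh changes $v^+$ by at most a further $2\sqrt d\,2^{-l_f}\le\sqrt d\,\delta$. By (9), the whole perturbation has seminorm at most $4\sqrt{\kappa d}\,\delta$. Minkowski's inequality and (11) give, along the fixed-point iterates,

$$\sqrt{\mathbb E\Phi_{k+1}}\le(1-\gamma/4)\sqrt{\mathbb E\Phi_k}+4\sqrt{\kappa d}\,\delta.$$

Since $\sqrt{\Phi_0}\le2\sqrt{\kappa d}\,\rho$, summing the geometric series and applying (9) proves (8). ∎

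### B. Choice of the error level

For $0<\epsilon<1$, let $L=\log_2\big(2nd\rho\kappa(1+\|F\|_2)/\epsilon\big)$.

**Theorem 4.** Assume DCR, the bounds of this section, and $\lambda\ge cL$ for a sufficiently large absolute constant $c$. After a one-time setup by the client, problem (1) can be outsourced to one server, in one round trip per step, securely as in Definition 2.

Per step, the server works for time $O_\lambda((n+d)\Lambda L)$ and the client for time $O_\lambda(n+\Lambda L)$, of which $O_\lambda(n+m)$ depends on her private data. The computed input $\bar u$ is feasible. For each fixed state and box, $\mathbb E\|\bar u-u^*(x)\|_2^2\le\epsilon^2$, where the expectation is over the index sequence.

*Proof.* In (8), choose $T=O(\Lambda L)$ and $l_f=O(L)$ so that each of the two terms is at most $\epsilon/2$. Then $l=O(L)$ and $\log_2G=O(L)$, so Theorem 1 applies. ∎

Security holds for every index sequence. The accuracy bound does not cover a state chosen as a function of that sequence, and feedback creates such a dependence. A small dither handles it.

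**Corollary 1.** Fix $x(0)$, the box and $\vartheta>0$. Let the dithers $\xi(t)$ be independent and uniform on $[-\vartheta,\vartheta]^m$. In the *encrypted loop*, with an honest server and the program of Theorem 4, the client applies the projection of $\bar u+\xi(t)$ onto the input box. In the *exact loop*, she applies the projection of $u^*(x(t))+\xi(t)$. Suppose that the exact loop satisfies $\|x(t)\|_\infty\le\rho$ for $t_f$ steps. Then the two trajectories over these steps are within statistical distance $t_f\sqrt m\,\epsilon/(2\vartheta)$.

*Proof.* Fix the index sequence. At a common state $x$, the two dithered inputs are uniform on translates of one cube. They can be coupled to agree except with probability at most $\|\bar u(x)-u^*(x)\|_1/(2\vartheta)$. Couple the loops in this way until they first disagree.

The law of the exact loop does not depend on the index sequence. Averaging over the sequence, Theorem 4 bounds the probability of a first disagreement at any given step by $\sqrt m\,\epsilon/(2\vartheta)$. Summing over the steps gives the claim. ∎

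If a deterministic guarantee for all states is required, Theorem 1 can be applied to a deterministic solver instead, such as the program in (3).

## VII. Costs and trade-off

Table I compares the costs per control step, omitting $O_\lambda$. The standard FGM bound prescribes $K=O(\sqrt\kappa L)$ iterations.

**Table I.** Costs per control step.

| Method | Servers | Round trips | Client, total | Client, data-dependent |
|---|---|---|---|---|
| [1, Protocol 1] | one, semi-honest | $K$ | $n+Kd$ | $n+Kd$ |
| [1, Protocol 2] | two, semi-honest | 1, and at least $K$ between servers | $n+m$ | $n+m$ |
| Garbled dense FGM [11], [12] | one, malicious | 1 | $nd+Kd^2$ | $n+m$ |
| Fully homomorphic encryption (lattice assumptions) [10] | one, malicious with added proofs | 1 | $n+m$ | $n+m$ |
| Theorem 1 with FGM, after setup | one, malicious | 1 | $n+Kd$ | $n+m$ |
| Theorem 4, after setup | one, malicious | 1 | $n+\Lambda L$ | $n+m$ |

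A garbled FGM could also compute gradients by simulating the dynamics. For a dense model this takes order $KN(n+m)^2$ operations, which still exceeds $Kd$ by a factor of at least $n+m$.

The gap between $\Lambda$ and $d\sqrt\kappa$ can be polynomial. Take $m$ integrators, $A=B=I_m$, with identity cost matrices. Before normalization, $H=(I+S^\top S)\otimes I_m$, where $S$ is the $N\times N$ lower triangular matrix of ones. The diagonal entries range from $2$ to $N+1$, so $1\le\lambda_{\min}(H)\le2$. The all-ones vector shows that $\lambda_{\max}(H)\ge N^2/3$. Hence $\Lambda=O(mN^{3/2})$, whereas $d\sqrt\kappa=\Omega(mN^2)$.

These gains have a price. The polynomial hidden in $O_\lambda$ is much larger than in [1], because labels are transferred bit by bit and modular arithmetic is garbled. The client stores $O_\lambda(G)$ bits, compared with $O_\lambda(n+d)$ in [1]. We have not implemented the protocol and claim no speed-up at the problem sizes tested there.

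## VIII. Conclusion

Under DCR and after a reusable setup, MPC with a public model and box input constraints can be outsourced to a single malicious server in one round trip per step. The client pays for the scalar projections and not for the matrix products. With a mean-square accuracy guarantee, the number of projections is governed by the diagonal of the normalized Hessian instead of its largest eigenvalue. It remains open whether DCR alone allows a single-server protocol whose total client work is sublinear in $d$.
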